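\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\begin{document}
\title{Limits of robust efficiency in school choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Students can collude by misreporting their preferences and then redistributing the seats they receive. Chen, Chen and Hsu show that top trading cycles prevents this within every mutual best group. We study how far such a guarantee can be extended by any deterministic, Pareto efficient mechanism for $n$ students with an outside option. If the smallest school has $q<n$ seats, at most $n^2/2+O_q(n)$ coalitions can be kept from colluding at all profiles. Serial dictatorship attains this bound up to the linear term. It cannot be beaten when $q\le 2$, nor by any mechanism that respects quota-priorities. When $q=1$, a family of coalitions can be protected if and only if it consists of intervals of one ordering of the students. For arbitrary capacities, provided that colluders cannot discard seats, all pairs can be protected if and only if certain nested Steiner systems exist. For example, this is possible for nine students when every school has six seats, but not when every school has seven.
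\end{abstract}

\section{Introduction}

A school choice mechanism assigns seats to students on the basis of reported preferences and school priorities, without payments. Among the mechanisms proposed by \cite{AS}, the top trading cycles mechanism (TTCM), adapted from \cite{SS}, is Pareto efficient and group strategy-proof. These properties leave room for a further kind of manipulation, in which one student claims a seat in order to pass it to another. \cite{CCH} call a mechanism \emph{robustly efficient} if it is Pareto efficient and no coalition can gain by misreporting and then reallocating its seats. They characterize the TTCM by a fairness axiom together with a weaker version of robust efficiency. That version concerns only the \emph{mutual best groups} (MBGs), the sets of students who leave at the same step of the algorithm. They propose robust efficiency itself for further study. This paper asks two questions about the distance between the two requirements.

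The first question is how many coalitions an efficient mechanism can keep from colluding. Call a coalition \emph{protected} if it cannot collude at any profile. With $n$ students and smallest capacity $q<n$, serial dictatorship protects
\[
N(n,q)=(2^q-1)(n-q+1)+\binom{n-q+1}{2}
\]
coalitions. We show that no efficient mechanism protects more than $N(n,q)+O_q(n)$ (Theorem~\ref{count}). The error term is zero if $q\le2$. It is also zero, for every $q$, under the fairness axiom of \cite{CCH}. Since MBGs vary with the profile, we also bound guarantees of that kind. When the schools are fixed and students are sufficiently numerous, every efficient mechanism has a single profile at which almost every coalition either holds all the seats or can collude (Theorem~\ref{ramsey}). Neither bound assumes strategy-proofness.

The second question is which coalitions can be protected together. If some school has one seat, they are exactly the families of intervals of an ordering of the students (Theorem~\ref{intervals}). This locates a limit for the axiom of \cite{CCH}: the TTCM stops collusion by every union of consecutive MBGs, and no efficient mechanism can add another pattern of MBGs in all markets (Corollary~\ref{maximal}). For arbitrary capacities, all pairs can be protected if and only if certain nested Steiner systems exist (Theorem~\ref{pairs}). The condition forces each capacity to be at least $n-1-\log_2 n$. When it holds, we construct a mechanism that is efficient, is group strategy-proof and protects every pair. The construction relies on the convention of \cite{CCH} that colluders redistribute seats and do not discard them. Pairs and triples together can be protected only if every school has at least $n-1$ seats.

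The closest earlier work concerns objects with a single copy. \cite{Moulin} observes that top trading cycles can be manipulated by misreporting and swapping. \cite{Papai} notes that excluding all such manipulations conflicts with strategy-proofness, nonbossiness and efficiency, and uses a weaker reallocation-proofness axiom to characterize hierarchical exchange. \cite{MR} prove the incompatibility for pairs on minimally rich single-peaked domains with at least three agents and three objects. These results say that some pair can collude. Ours describe how many and which coalitions can, and show that the incompatibility for pairs can disappear with multiple seats. Our impossibility proofs use the outside option, so they do not imply results for domains without one.

Section~2 sets out the model. Section~3 introduces protected coalitions. Section~4 proves the two bounds and Section~5 the two characterizations. Section~6 concludes.

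\section{Preliminaries}

\subsection{Notations}

A \textbf{market} consists of a set $I=\{1,\dots,n\}$ of students with $n\ge3$, a finite nonempty set $O$ of schools, and a capacity $q_a\ge1$ and a strict priority order for each school $a$. The null school $\varnothing$ has unlimited capacity and also carries a priority order. We write $q=\min_{a\in O}q_a$ and assume $q<n$, since otherwise everyone can have her first choice. For a set $S$, we abbreviate $S\cup\{x\}$ to $S+x$ and $S\setminus\{x\}$ to $S-x$.

A student may have any strict preference over $O\cup\{\varnothing\}$. A \textbf{matching} gives each student one element of this set, within the capacities. A \textbf{mechanism} $\varphi$ for the market selects a matching $\varphi(P)$ at each preference profile $P$. It is \textbf{efficient} if $\varphi(P)$ is never Pareto dominated at $P$. It is \textbf{group strategy-proof} if no set of students can misreport so that the mechanism itself makes all of them weakly better off and one strictly better off.

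A mechanism \textbf{respects quota-priorities} if each of the $q_a$ students of highest priority at a school $a$ always receives $a$ or something she prefers. The fairness axiom of \cite{CCH}, MBG-quota-rationality, imposes this condition on the market and on certain submarkets. We need only the condition on the market itself.

\subsection{Top trading cycles and mutual best groups}

At each step of the \textbf{TTCM}, every remaining student points to her best remaining school. Every remaining school, including $\varnothing$, points to its remaining student of highest priority. Students on cycles leave with seats at the schools they point to, and full schools leave. The students who leave at step $k$ form the $k$th \textbf{mutual best group} $I_k$ of the profile.

As is well known, the cycles may be cleared one at a time in any order. Indeed, coexisting cycles are disjoint, and clearing one leaves the others intact. Any two available moves therefore commute, and induction on the number of students shows that the outcome does not depend on the order.

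Under \textbf{serial dictatorship} (SD), students take their best remaining seats in a fixed order. If all priority orders coincide, the TTCM is the SD for that order, and the MBGs are the singletons in that order.

\section{Protected coalitions}

\subsection{Definition}

A \textbf{coalition} is a nonempty set of students.

\begin{Definition}\label{collude}
A coalition $C$ \textbf{can collude} at $P$ under $\varphi$ if, for some report $P'_C$, the seats that $C$ receives in $\varphi(P'_C,P_{-C})$, null seats included, can be permuted among its members so that, according to $P$, all are weakly better off than in $\varphi(P)$ and one is strictly better off. The mechanism \textbf{protects} $C$ if $C$ cannot collude at any profile.
\end{Definition}

This is the notion of collusion in \cite{CCH}. An efficient mechanism is robustly efficient if it protects every coalition. It is MBG-robustly efficient if, at each profile, no MBG of that profile can collude.

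\subsection{Finding protected coalitions}

The following guarantees are the benchmarks for our bounds.

\begin{Proposition}\label{positive}
\begin{itemize}
\item[(i)] Under the TTCM, at any profile, no union $I_k\cup I_{k+1}\cup\dots\cup I_l$ of consecutive MBGs of that profile can collude.
\item[(ii)] The SD with order $1,\dots,n$ protects every interval of $\{q+1,\dots,n\}$. It also protects every set $A\cup\{q+1,\dots,j\}$, where $A$ is a nonempty subset of $\{1,\dots,q\}$ and $q\le j\le n$. These are $N(n,q)$ coalitions.
\end{itemize}
\end{Proposition}

\begin{proof}
Let $C$ be one of these coalitions. Let $E$ be the set of nonmembers who, under truthful reports, are served before some member of $C$. The seats of $E$ do not depend on what $C$ reports. In (i), this is because the cycles of the first $k-1$ steps can still be cleared first. In (ii), either $E$ precedes all of $C$, or $E\subseteq\{1,\dots,q\}$ and its members always get their first choices.

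Suppose that $C$ colludes. Let $i$ be a strict gainer who is served earliest in the truthful run, and let $a$ be her new school. In that run, $a$ was filled by students served before $i$. Each of them is in $E$, or is a member of $C$ who does not strictly gain. They all still hold $a$ after the reallocation, so its capacity is exceeded.
\end{proof}

\subsection{Restating protection at a single school}

For each school $a$, fix a preference with $a$ first and $\varnothing$ second. A student with this preference \textbf{applies} to $a$. Fix also a preference with $\varnothing$ first, and say that a student who has it \textbf{abstains}. If every student applies somewhere or abstains, efficiency requires each school to admit as many of its applicants as it can, and everyone else to receive $\varnothing$.

Take an efficient mechanism and a school with $q$ seats. If a set $S$ of $q+1$ students apply to it and the others abstain, exactly one applicant is rejected. Call her $\ell(S)$.

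\begin{Definition}
A \textbf{rejection rule} on a set $V$ picks an element $\ell(S)$ of each $(q+1)$-subset $S$ of $V$. A set $M\subseteq V$ is a \textbf{module} of $\ell$ if, for all $(q+1)$-subsets $S,S'$ with $S\setminus M=S'\setminus M$,
\[
\ell(S)\in M\iff \ell(S')\in M.
\]
\end{Definition}

A related notion for choice functions on all subsets is studied by \cite{CGW}. Three facts are immediate. The empty set and $V$ are modules. An intersection of modules is a module. If $M$ is a module and $V'\subseteq V$, then $M\cap V'$ is a module of the restriction of $\ell$ to $V'$.

\begin{Lemma}\label{reduction}
Every coalition protected by an efficient mechanism is a module of its rejection rule.
\end{Lemma}

\begin{proof}
Suppose that $S\setminus C=S'\setminus C$, $\ell(S)\in C$ and $\ell(S')\notin C$. When the true applicants are $S$, the coalition $C$ is one seat short. It can change the set of applicants to $S'$ and obtain $|S'\cap C|=|S\cap C|$ seats, exactly one for each of its true applicants.
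\end{proof}

For $q=1$, a rejection rule is a tournament, in which $i$ beats $j$ if $\ell(\{i,j\})=j$. A set is then a module if each outsider beats all of it or loses to all of it. The next lemma is known from the theory of modular decomposition (see \cite{MM}). We include a proof for completeness.

\begin{Lemma}\label{tournament}
The vertices of a tournament can be ordered so that every module is an interval.
\end{Lemma}

\begin{proof}
We use induction on the size of the vertex set $V$. Let $|V|\ge2$.

Suppose first that the tournament is not strongly connected. List its strong components $V_1,\dots,V_r$ so that earlier ones beat later ones. Let a module $M$ meet $V_i$ and $V_j$, with $i<j$. Every vertex of $V_i\setminus M$ beats a member of $M$, hence all of $M$. Strong connectivity then gives $V_i\subseteq M$, and likewise $V_j\subseteq M$. A vertex of an intermediate component beats one member of $M$ and loses to another, so it belongs to $M$. Thus each module lies in one component or is a union of consecutive components. Concatenate the orders that induction gives for $V_1,\dots,V_r$.

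Suppose next that the tournament is strongly connected. We claim that distinct maximal proper modules $M,M'$ are disjoint. Otherwise their union is a module, so it equals $V$. Take $y\in M\setminus M'$ and $z\in M'\setminus M$, where, say, $y$ beats $z$. Then all of $M$ beats $z$, so all of $M\setminus M'$ beats all of $M'$. This contradicts strong connectivity. Since singletons are modules, the maximal proper modules partition $V$. Order each of them by induction and concatenate.
\end{proof}

\section{Two bounds}

\subsection{Fixed coalitions}

Let $\gamma_1=\gamma_2=0$, and let $\gamma_q=\binom{3q-1}{q-1}$ for $q\ge3$.

\begin{Theorem}\label{count}
Let $\varphi$ be efficient.
\begin{itemize}
\item[(i)] It protects at most $N(n,q)+\gamma_q(n-q-1)$ coalitions.
\item[(ii)] If it respects quota-priorities, it protects at most $N(n,q)$ coalitions. For each size, it then protects at most as many coalitions of that size as Proposition~\ref{positive}(ii) lists.
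\end{itemize}
\end{Theorem}

\begin{proof}
We begin with (ii). Let $Q$ be the $q$ students of highest priority at the school that defines $\ell$, and let $R=I\setminus Q$. Members of $Q$ are never rejected. Hence each $x\in Q$ defines a tournament on $R$, in which $i$ beats $j$ if $\ell(Q-x+i+j)=j$. If $C$ is protected, then by Lemma~\ref{reduction} the set $C\cap R$ is a module of this tournament. By Lemma~\ref{tournament}, the protected coalitions contained in $R$ are intervals of one ordering of $R$.

Now let a protected coalition $C$ contain $x\in Q$. Take $i\in C\cap R$ and $j\in R\setminus C$. Since $\ell(Q+j)=j\notin C$, we have $\ell(Q-x+i+j)\notin C$. So $i$ beats $j$ in the tournament of $x$. It follows that the sets $C\cap R$, over all protected $C$ containing $x$, are nested. Consequently, for each nonempty $A\subseteq Q$ and each $k\in\{0,\dots,n-q\}$, at most one protected coalition has $C\cap Q=A$ and $|C\cap R|=k$. This proves (ii).

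We prove (i) through three lemmas. By Lemma~\ref{reduction}, it suffices to show that a rejection rule on a set $V$ of size $t\ge q+1$ has at most
\[
1+N(t,q)+\gamma_q(t-q-1)
\]
modules, counting the empty set. For $t=q+1$ this number is $2^{q+1}$. For larger $t$ we delete one element, as in the usual proof of the lemma of \cite{Sauer}. Given $v\in V$, let
\[
\mathcal D=\{C\subseteq V-v:\ C\text{ and }C+v\text{ are both modules}\}.
\]
The map $M\mapsto M-v$ sends modules to modules of the restriction to $V-v$. The sets in $\mathcal D$ have two preimages, and all other sets have at most one. Since $N(t,q)-N(t-1,q)=t+2^q-1-q$, it is enough to find $v$ with
\begin{equation}\label{goal}
|\mathcal D|\le t+(2^q-1-q)+\gamma_q.
\end{equation}

Let $M^*$ be minimal under inclusion among the modules with more than $q$ elements. Take a $(q+1)$-subset $S$ of $M^*$, and put
\[
v=\ell(S),\qquad W=S-v.
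\]
Let $U$ be the union of the sets in $\mathcal D$. As $\mathcal D$ is closed under intersection, each $x\in U$ lies in a smallest set $C_x\in\mathcal D$. Write $x\preceq y$ if $y\in C_x$. This is a preorder on $U$, and every set in $\mathcal D$ is closed upward.

Call a set in $\mathcal D$ \textbf{branching} if it contains two incomparable elements. A nonempty set in $\mathcal D$ that is not branching has a least element $x$, and so equals $C_x$. Counting the empty set, at most $t$ sets in $\mathcal D$ are not branching. It remains to count the branching sets.

\begin{Lemma}\label{meet}
At most $2^q-1-q$ branching sets meet $W$.
\end{Lemma}

\begin{proof}
Join two elements of $U$ if some set in $\mathcal D$ contains both. Each branching set lies in one component of this graph. Let $L$ be a component with $w=|W\cap L|\ge1$.

Suppose that $Y,Y'$ are $q$-subsets of $V-v$ that agree outside some $C\in\mathcal D$, and that $\ell(Y+v)=v$. Then $\ell(Y'+v)$ lies in $C+v$ but not in $C$, so it is $v$. Transpositions along the edges of a connected graph generate all permutations of its vertices. Therefore $\ell(Y+v)=v$ for every $q$-subset $Y$ of $V-v$ that agrees with $W$ outside $L$.

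Let $Z$ be a $(w+1)$-subset of $L$, and put $S'=(W\setminus L)\cup Z$. For each $z\in Z$ we have $\ell(S'-z+v)=v$. Since $C_z+v$ is a module, $\ell(S')\in C_z\subseteq L$. Thus $\ell(S')$ is a greatest element of $Z$.

In a subset of $L$ with more than $w$ elements, any two elements lie in such a set $Z$, because $w\ge1$. They thus have a common upper bound in the subset, so the subset has a greatest element. Remove greatest elements from $L$, one at a time, until a set $L'$ of size $w$ remains. The removed elements form a chain above all of $L'$. A branching set in $L$ must therefore contain at least two elements of $L'$, and hence all removed elements. There are at most $2^w-1-w$ such sets.

This is the number of subsets of $W\cap L$ with at least two elements. Summing over the components gives at most $2^q-1-q$.
\end{proof}

\begin{Lemma}\label{small}
A branching set disjoint from $W$ has at most $q-1$ elements.
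\end{Lemma}

\begin{proof}
Let $C$ be such a set, with incomparable elements $x,y$. We claim that $C\subseteq M^*$. Suppose that $z\in C\setminus M^*$, and let $T$ be $W$ with one element removed.

Since $\ell(W+v)=v$ and $C+v$ is a module, $\ell(W+z)=z$. The sets $W+z$ and $T+v+z$ agree outside the module $M^*$, so $\ell(T+v+z)=z$. Using the modules $C$ and $C+v$, we obtain
\[
\ell(T+v+x)=x,\qquad \ell(T+v+y)=y,\qquad \ell(T+x+y)\in\{x,y\}.
\]
The sets $T+v+y$ and $T+x+y$ agree outside the module $C_x+v$, which does not contain $y$. Hence $\ell(T+x+y)\ne x$. By symmetry $\ell(T+x+y)\neq y$, a contradiction.

So $C+v$ is a module contained in $M^*$. It misses $W$, so the inclusion is proper. The minimality of $M^*$ gives $|C+v|\le q$.
\end{proof}

\begin{Lemma}\label{width}
A set $X\subseteq U$ of pairwise incomparable elements has at most $2q$ elements.
\end{Lemma}

\begin{proof}
Suppose that $|X|>2q$. Call a $q$-subset $Y$ of $X$ \emph{strong} if $\ell(Y+v)=v$. For $x\in X\setminus Y$, the module $C_x+v$ misses $Y$. So $\ell(Y+x)=x$ if and only if $Y$ is strong. Each $(q+1)$-subset of $X$ therefore contains exactly one strong set.

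In particular, some $Y$ is not strong. Then $\ell(Y+x)\in Y$ for each of the more than $q$ elements $x\in X\setminus Y$. Two of them, $x$ and $x'$, give the same rejected element $y$. Now $Y-y+x$ and $Y-y+x'$ are both strong and both lie in $Y-y+x+x'$, a contradiction.
\end{proof}

If $q\le2$, Lemma~\ref{small} shows that every branching set meets $W$. If $q\ge3$, we use the theorem of \cite{Dilworth}: a finite partial order with no more than $k$ pairwise incomparable elements can be partitioned into $k$ chains. After breaking ties in $\preceq$, Lemma~\ref{width} gives a partition of $U$ into at most $2q$ chains. A set that is closed upward is determined by how many elements it has in each chain. So at most $\binom{3q-1}{q-1}$ sets in $\mathcal D$ have $q-1$ or fewer elements.

In both cases, at most $\gamma_q$ branching sets miss $W$. Together with Lemma~\ref{meet}, this proves (\ref{goal}) and the theorem.
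\end{proof}

For fixed $q$, the largest number of coalitions that an efficient mechanism can protect is thus $n^2/2+O_q(n)$, out of $2^n-1$. When all priority orders coincide, the TTCM attains the bound in (ii).

\subsection{Coalitions that vary with the profile}

An axiom may single out different coalitions at different profiles, as the MBG axiom does. Some guarantees of this kind follow from efficiency alone. Suppose that a coalition contains every student who is assigned a school in $O$. It cannot collude, since giving its members their improved seats and everyone else $\varnothing$ would be a Pareto improvement. With $s=\sum_{a\in O}q_a$ seats in total, this covers at least $2^{n-s}$ coalitions at every profile. When students are numerous, almost nothing more can be guaranteed.

\begin{Theorem}\label{ramsey}
Fix the schools, their capacities and $\delta>0$. There is $n_0$ such that, for $n\ge n_0$, every efficient mechanism has a profile at which at most $(2^{-s}+\delta)2^n$ coalitions are unable to collude.
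\end{Theorem}

\begin{proof}
Let $O=\{a_1,\dots,a_m\}$. Choose $r>\max_a q_a$, and then $t$, so that
\[
\sum_{a\in O}2^{-(r-q_a)}\le\frac\delta2,\qquad m(r+1)\,2^{-t}\sum_{j<r}\binom tj\le\frac\delta2 .
\]
For a set $X$ of $mr$ students, listed in increasing order, define a profile $P^X$. The first $r$ members of $X$ apply to $a_1$, the next $r$ apply to $a_2$, and so on. All other students abstain. Color $X$ by the set of positions in $\{1,\dots,mr\}$ whose occupants are admitted.

There are at most $2^{mr}$ colors. By the theorem of \cite{Ramsey}, if $n$ is large enough in terms of $m$, $r$ and $t$, there is a set $H$ of $m(r+(r+1)t)$ students whose $mr$-subsets all have the same color. Divide $H$ into $m$ consecutive segments of equal size. In each segment choose $r$ students, leaving a \emph{gap} of $t$ members of $H$ before the first, between any two consecutive ones, and after the last. Let $X$ be the set of chosen students. At $P^X$, all $s$ seats are filled.

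Call a coalition \emph{typical} if it contains a rejected applicant of every school and at least $r$ students from every gap. By the choice of $r$ and $t$, at most $\delta2^n$ coalitions are not typical. Exactly $2^{n-s}$ coalitions contain all admitted students. It therefore suffices to show that a typical coalition $C$ can collude if it omits a student $i$ who is admitted to some school $a$.

Number the applicants to $a$ from $1$ to $r$ in increasing order, and let $J$ be the set of positions held by members of $C$. Obtain $J'$ from $J$ by replacing the position of a rejected member with the position of $i$. The coalition withdraws its applicants to $a$. It then lets $|J|$ of its members from the gaps of that segment apply instead. Since it has $r$ members in every gap, it can interleave them with the outside applicants so that they hold exactly the positions $J'$.

The resulting profile is $P^{X'}$ for another subset $X'$ of $H$, so the admitted positions are unchanged. The coalition receives one more seat at $a$, and as many as before at every other school. It gives the extra seat to its rejected applicant, and gives every other member her original assignment.
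\end{proof}

\section{Characterizations}

We now turn from the number of protected coalitions to their structure.

\begin{Theorem}\label{intervals}
Suppose that some school has one seat. There is an efficient mechanism that protects every coalition in a given family if and only if the students can be ordered so that every coalition in the family is an interval. In that case, an SD protects the family.
\end{Theorem}

\begin{proof}
The if part is Proposition~\ref{positive}(ii) with $q=1$. The only if part follows from Lemmas~\ref{reduction} and~\ref{tournament}.
\end{proof}

For instance, in such a market, an efficient mechanism can protect all pairs of friends if and only if the friendship graph is a disjoint union of paths. The theorem also shows that no pattern of MBGs can be added to Proposition~\ref{positive}(i), even if the TTCM and fairness are both abandoned.

\begin{Corollary}\label{maximal}
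Let $J$ be a finite nonempty set of positive integers that is not an interval. There is a market in which no efficient mechanism prevents collusion, at every profile, both by all unions of consecutive MBGs and by $\bigcup_{k\in J}I_k$.
\end{Corollary}

\begin{proof}
Take $n=\max J$ students, one school with one seat, and the common priority order $1,\dots,n$. Then $I_k=\{k\}$ at every profile. The mechanism would protect $\binom{n+1}2+1$ coalitions, but an ordering has only $\binom{n+1}2$ nonempty intervals.
\end{proof}

With multiple seats, there are families that an efficient mechanism can protect and no SD can. We settle the case of the family of all pairs.

\begin{Definition}
Let $1\le d<n$. A \textbf{Steiner chain} with block size $d$ is a sequence $\mathcal B_0\subseteq\mathcal B_1\subseteq\dots\subseteq\mathcal B_d$ of families of $d$-subsets of $I$ such that, for each $t$, every $t$-subset of $I$ lies in exactly one member of $\mathcal B_t$.
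\end{Definition}

Thus $\mathcal B_0$ has a single member, $\mathcal B_1$ is a partition of $I$, and $\mathcal B_t$ is a Steiner system $S(t,d,n)$. Write $d_a=n-q_a$.

\begin{Theorem}\label{pairs}
The following are equivalent.
\begin{itemize}
\item[(a)] Some efficient mechanism protects every pair of students.
\item[(b)] Some efficient and group strategy-proof mechanism protects every pair of students.
\item[(c)] For every school $a$ with $q_a<n$, there is a Steiner chain with block size $d_a$.
\end{itemize}
Moreover, some efficient mechanism protects all pairs and all triples if and only if every school has at least $n-1$ seats. In that case, SD is robustly efficient.
\end{Theorem}

\begin{proof}
Clearly (b) implies (a). We prove the other implications in two lemmas.

\begin{Lemma}\label{necessary}
(a) implies (c).
\end{Lemma}

\begin{proof}
Fix a school $a$ with $d=d_a\ge1$. For $|A|\le d$, let the students in $A$ abstain and all others apply to $a$. Let $B(A)$ be the set of students who do not receive $a$. By efficiency, $A\subseteq B(A)$ and $|B(A)|=d$.

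First, let $y\in B(A)\setminus A$. If another $z\in B(A)\setminus A$ were admitted once $y$ abstains, the pair $\{y,z\}$ could collude. Hence $B(A)\subseteq B(A+y)$, and so
\begin{equation}\label{add}
B(A+y)=B(A).
\end{equation}
Next, let $x\in A$ and $y\in B(A)\setminus A$, and put $A'=A-x+y$. If $x\notin B(A')$, then $x$ could apply in place of $y$ and hand her the seat. So $x\in B(A')$, and (\ref{add}) gives
\[
B(A')=B(A'+x)=B(A+y)=B(A).
\]
By repeated exchanges, $B(A')=B(A)$ for every $A'\subseteq B(A)$ with $|A'|=|A|$.

Put $\mathcal B_t=\{B(A):|A|=t\}$. We have just shown that a $t$-set $A'$ lies in no member of $\mathcal B_t$ other than $B(A')$. The families are nested by (\ref{add}).
\end{proof}

\begin{Lemma}\label{sufficient}
(c) implies (b).
\end{Lemma}

\begin{proof}
Consider a Steiner chain with block size $d_a$, and let $1\le t\le d_a$. The members of $\mathcal B_t$ that contain a given $(t-1)$-set divide the other $n-t+1$ students into groups of size $d_a-t+1$. Hence $d_a-t+1$ divides $n-d_a=q_a$. Therefore
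\begin{equation}\label{divisibility}
\operatorname{lcm}(1,\dots,d_a)\ \text{ divides }\ q_a .
\end{equation}
In particular $d_a\le q_a$. It follows that $d_a\le n/2\le q_b$ for all schools $a,b$.

For $|A|\le d_a$, let $B_a(A)$ be the member of $\mathcal B_{|A|}$ that contains $A$, in the chain for $a$. Since the families are nested,
\begin{equation}\label{key}
A'\subseteq B_a(A)\ \text{ and }\ |A'|\ge|A|\quad\Longrightarrow\quad B_a(A')=B_a(A).
\end{equation}

\emph{The mechanism.} Call a school $a$ \emph{oversubscribed} if more than $q_a$ students rank it first. These students are a strict majority, so at most one school is oversubscribed. If none is, everyone receives her first choice. If $a$ is, let $A$ be the set of students who do not rank it first, so that $|A|<d_a$, and let $B=B_a(A)$. The $q_a$ students outside $B$ receive $a$. Each student in $B$ receives her best option other than $a$.

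This is feasible because $|B|=d_a\le q_b$ for every $b$. Only the students in $B\setminus A$ miss their first choices. They prefer only $a$ to what they receive, and $a$ is filled by students who rank it first. So the mechanism is efficient.

Consider a profitable deviation from $P$ to $P'$, with or without reallocation, and let $i$ gain strictly. Then some school $a$ is oversubscribed at $P$, with sets $A$ and $B$ as above, $i\in B\setminus A$, and $i$ ends with $a$. Let $A'$ be the set of students who do not rank $a$ first at $P'$.

\emph{Group strategy-proofness.} Suppose that there is no reallocation. The deviators outside $B$ must keep $a$. If $a$ is not oversubscribed at $P'$, the other students outside $B$ also keep it, and there is no seat for $i$. So $a$ is oversubscribed at $P'$. Let $B'=B_a(A')$.

Every student outside $B$ either reports truthfully or receives $a$ at $P'$, and in both cases she ranks $a$ first. So $A'\subseteq B$. Every student in $A$ either reports truthfully or keeps her true first choice, and in both cases she does not receive $a$. So $A\subseteq B'$. By (\ref{key}), $B=B_a(A\cup A')=B'$. This contradicts $i\in B\setminus B'$.

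\emph{Protection of pairs.} Suppose that $\{i,j\}$ colludes. There are two cases.

Case 1. $j\notin B$. The pair must obtain two seats at $a$. Suppose that another school $b$ is oversubscribed at $P'$. The students who rank $b$ first lie in $A+i+j$, which has at most $d_a+1\le q_b+1$ elements. So they include $i$ and $j$, and only one of them is rejected. The pair then receives a seat at $b$, a contradiction. If no other school is oversubscribed, only students who rank $a$ first receive it. Then $i$ and $j$ both rank it first, so $A'=A$ and $i$ is rejected again, a contradiction.

Case 2. $j\in B$. Now $A'\subseteq B$, so no school other than $a$ is oversubscribed at $P'$. The students who do not receive $a$ at $P'$ are those in $B_a(A')$; this remains true if $|A'|=d_a$. If $|A'|\ge|A|$, then $B_a(A')=B$ by (\ref{key}), and the pair obtains no seat at $a$.

The remaining possibility is $j\in A$ and $A'=A-j$. Student $j$ must end with her first choice, which is not $a$. So the pair obtains exactly one seat at $a$, and exactly one $z\in\{i,j\}$ lies in $B_a(A')$. Applying (\ref{key}) twice gives $B_a(A')=B_a(A'+z)=B$. But $B$ contains both $i$ and $j$, a contradiction.
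\end{proof}

It remains to treat triples. Let an efficient mechanism protect all pairs, and suppose that $d=d_a\ge2$ for some $a$. In the notation of Lemma~\ref{necessary}, take $|A|=d-1$ and write $B(A)=A+y$. Choose $x\in A$ and $z\notin B(A)$, and put $A'=A-x+z$. The sets $B(A)$ and $B(A')$ are distinct members of $\mathcal B_{d-1}$, so they share at most $d-2$ students. They already share $A-x$, so $x,y\notin B(A')$. Thus, if $x$ applies and $z$ abstains, the triple $\{x,y,z\}$ obtains two seats instead of one. It gives them to $y$ and $z$, and so colludes.

Conversely, if $q=n-1$, Proposition~\ref{positive}(ii) lists all $2^n-1$ coalitions.
\end{proof}

\noindent\textbf{Example 1.} Identify nine students with the points of the affine plane $\mathbb Z_3^2$. Take any number of schools with six seats each, so that $d_a=3$. Let $\mathcal B_2$ consist of the twelve lines, $\mathcal B_1$ of the three horizontal lines, and $\mathcal B_0$ of one horizontal line. An oversubscribed school admits everyone outside the line shown below.

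\begin{center}
\begin{tabular}{ll}
\hline
Students who do not rank it first & Line left out\\
\hline
none & the line in $\mathcal B_0$\\
$x$ & the horizontal line through $x$\\
$x$ and $y$ & the line through $x$ and $y$\\
\hline
\end{tabular}
\end{center}

This mechanism is efficient and group strategy-proof, and it protects all $36$ pairs. By Theorem~\ref{count}(ii), an efficient mechanism that respects quota-priorities protects at most $\binom62+6+2=23$. So the size-by-size bound in that theorem fails without the fairness assumption. If every school has seven seats instead, then $d_a=2$ and (\ref{divisibility}) fails, so no efficient mechanism protects all pairs.

\medskip

\noindent\textbf{Remark 1:} Condition (\ref{divisibility}) and the standard bound $\operatorname{lcm}(1,\dots,d)\ge2^{d-1}$ show that protecting all pairs requires $q_a\ge n-1-\log_2n$ for every school. For a fixed shortage of seats and large $n$, divisibility is the only obstacle. \citet[Theorem~1.3]{Keevash} proves the following for fixed $d$ and all sufficiently large $n\equiv d \pmod{\operatorname{lcm}(1,\dots,d)}$. The $d$-subsets of an $n$-set can be partitioned into systems $S(d-1,d,n)$, each of these into systems $S(d-2,d,n)$, and so on down to systems $S(1,d,n)$. Following one branch of this partition, and ending with a single block, gives a Steiner chain. Hence, for fixed $d$ and large $n$, if every school has $n-d$ seats, an efficient mechanism can protect all pairs exactly when $n-d$ is divisible by each of $1,\dots,d$.

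\medskip

\noindent\textbf{Remark 2:} One could strengthen Definition~\ref{collude} by allowing colluders to give up a seat for $\varnothing$. This only makes protection harder, and the proof of Proposition~\ref{positive} still applies. So Theorems~\ref{count}--\ref{intervals} and Corollary~\ref{maximal} are unchanged. Theorem~\ref{pairs} does change: all pairs can then be protected only if $q\ge n-1$. To see this, suppose that $d_a\ge2$ in Lemma~\ref{necessary}. Take $x$ outside the single member of $\mathcal B_0$, and $y\in B(\{x\})-x$. Since $\mathcal B_1$ is a partition, $y$ is also outside that member. Student $y$ is rejected when only $x$ abstains. If $x$ applies, both are admitted, and $x$ can discard her seat.

\section{Concluding remarks}

The guarantee of \cite{CCH} extends from single MBGs to unions of consecutive MBGs, and no further pattern can be added in all markets. Full robust efficiency is attainable only if every school can seat all but at most one student. For a fixed smallest capacity, an efficient mechanism protects only quadratically many coalitions. Protecting all pairs is possible in some markets where robust efficiency is not, and whether it is possible depends on the arithmetic of the capacities.

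One gap remains in Theorem~\ref{count}. For $q\ge3$ and mechanisms that do not respect quota-priorities, we have not shown that the term $\gamma_q(n-q-1)$ can be removed, and we know of no mechanism that protects more than $N(n,q)$ coalitions. It would also be interesting to describe all the families that can be protected when $q\ge2$. By Theorem~\ref{pairs}, any such description includes an existence problem for Steiner systems.

\end{document}
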